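# The resolution limit of sketched data: exact minimax risks for coverage probabilities and distinct counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large sample from an unknown discrete distribution $p$ is hashed into $J$ counters and then discarded. We determine what the counters reveal about the rare symbols, with no assumption on $p$. The answer is a band limit in the square roots of the probabilities. For even continuous $\psi$ vanishing at infinity, the functional $\sum_ip_i\psi(\sqrt{Jp_i}\log J)$ has a uniformly consistent estimator if and only if the Fourier transform of $\psi$ is supported in $[-\kappa,\kappa]$. Here $\kappa\in(1,\sqrt2]$ is a universal constant, defined by an obstacle problem in a half-plane. For every other $\psi$ we find the limit of the minimax risk. This gives exact asymptotic risks for coverage probabilities, distinct counts and the number of unseen symbols, together with optimal confidence intervals. For narrower sketches, we prove that the best possible approximation factor for the number of distinct symbols among $n$ data points is asymptotic to $2\sqrt n/(\kappa\sqrt J\log J)$.

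***Keywords:*** coverage probability; distinct counts; entire functions of exponential type; minimax risk; missing mass; potential theory; random hashing; sketch.

## 1 Introduction

### 1.1 Coverage probabilities and distinct counts

Let $X_1,\dots,X_n$ be a sample from an unknown discrete distribution $p=(p_i)$, and let $N_{i,n}$ be the number of occurrences of symbol $i$. Species sampling is largely concerned with
$$
\mathfrak p_{r,n}=\sum_ip_iI(N_{i,n}=r),\qquad M_{r,n}=\sum_iI(N_{i,n}=r),\qquad K_n=\sum_{r\ge1}M_{r,n}.
$$
These are the coverage probability of order $r\geq0$, the number of symbols seen $r\geq1$ times, and the number of distinct symbols. The missing mass is $\mathfrak p_{0,n}$, and $U_{n,m}=K_{n+m}-K_n$ counts the new symbols in $m$ further draws. When the sample is available, $\mathfrak p_{r,n}$ can be estimated by the rule of Good (1953), and $U_{n,m}$ can be predicted for $m$ up to order $n\log n$ (Orlitsky et al., 2016).

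### 1.2 Data sketching

Favaro and Sesia (2022) asked how to estimate these quantities when only $J$ hashed counters are kept, that is, one row of the count-min sketch of Cormode and Muthukrishnan (2005). They computed posterior means under Dirichlet and Pitman-Yor priors. They left open the quantification of uncertainty, the prediction of unseen symbols, and a frequentist theory. Beraha et al. (2023a,b) developed the Bayesian approach further. The second of these works includes a worst-case analysis of linear estimators of a single symbol's frequency.

Related methods exist in computer science. Linear counting (Whang et al., 1990) estimates $K_n$ from the empty counters, which disappear once $K_n$ exceeds about $J\log J$. Kumar et al. (2004) fit the $M_{r,n}$ by the EM algorithm, and Tune and Veitch (2011) study the corresponding Fisher information. Chen et al. (2023) invert the collisions when the number of hashed symbols is of order $J$. Sketches designed specifically for $K_n$ can be far smaller (Kane et al., 2010). The question here is what can be learned from ordinary counters, which may have been stored for another purpose.

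### 1.3 Our contributions

We give an asymptotically exact answer, in three parts.

1. We characterize the additive functionals of the rare symbols that a sketch determines, and we find the limiting minimax risk of all the others. The same limit is the smallest worst-case half-length of a confidence interval (Theorem 2).
2. We deduce the limiting minimax risks for $\mathfrak p_{r,n}$, $M_{r,n}$, $K_n$ and $U_{n,m}$ (Corollary 3).
3. For every width with $J\to\infty$ and $J\log^2J=o(n)$, we find the optimal approximation factor for $K_n$, including its leading constant (Theorem 4).

Several of our tools have precedents. Two-prior lower bounds that are dual to an approximation problem appear in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Bounded analytic functions and singular inner factors were used for extrapolation from samples by Polyanskiy et al. (2017), Polyanskiy and Wu (2019) and Jana et al. (2020). Inverting a compound Poisson transform is known as decompounding (Buchmann and Grübel, 2003). Reporting the centre of a feasible set is standard in optimal recovery (see Donoho, 1994), and Charikar et al. (2000) used a geometric mean to approximate $K_n$ from a subsample.

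The difficulty specific to sketches is that the noise is made of the data. Collisions with the more frequent symbols hide the rare ones, so the least favourable distribution also chooses its own noise.

### 1.4 Organization of the paper

Section 2 sets up the model and two extremal problems. Section 3 states the results and describes the optimal estimators and least favourable priors. Section 4 lists open questions. Appendix A recalls facts from potential theory, and Appendix B contains the proofs.

## 2 The model and two extremal problems

### 2.1 A model for sketched data

The symbols belong to a countably infinite set. The hash function $h$ assigns them independent uniform values in $\{1,\dots,J\}$, independently of the data. The model of Favaro and Sesia (2022) distributes distinct symbols among buckets in the same way. Our lower bounds need only pairwise independence. The sketch is $\mathbf C_n=(C_{1,n},\dots,C_{J,n})$, where
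$$
C_{j,n}=\sum_{k=1}^nI(h(X_k)=j).
$$
An estimator is any function of $(\mathbf C_n,h)$.

Write $L=\log J$. We measure probabilities on two scales,
$$
x_i=JLp_i,\qquad y_i=\sqrt{Lx_i}=L\sqrt{Jp_i}.\tag{1}
$$
Let $\mathcal F$ be the set of even continuous real functions on $\mathbb R$ that vanish at infinity. For $\psi\in\mathcal F$, put
$$
\Psi(p)=\sum_ip_i\psi(y_i),\qquad R_{n,J}(\psi)=\inf_{\hat\Psi}\sup_p\mathbb E|\hat\Psi-\Psi(p)|,
$$
where the supremum is over all discrete distributions. The letter $C$ denotes constants that do not depend on $n$, $J$ or $p$.

### 2.2 Band-limited approximation

Let $\mathcal B_\sigma$ be the Bernstein class of bounded functions on $\mathbb R$ whose distributional Fourier transform is supported in $[-\sigma,\sigma]$. These are the bounded restrictions of entire functions of exponential type at most $\sigma$. Define
$$
A_\sigma(\psi)=\inf_{g\in\mathcal B_\sigma}\|\psi-g\|_\infty .
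$$
The class $\mathcal B_\sigma$ is the annihilator of the $v\in L^1$ with $\hat v\in C_c^\infty(\{|\omega|>\sigma\})$. Hence the Hahn-Banach theorem and symmetrization give
$$
A_\sigma(\psi)=\sup\Big\{\int\psi v:\ v\text{ real and even},\ \|v\|_1=1,\ \hat v\in C_c^\infty(\{|\omega|>\sigma\})\Big\}.\tag{2}
$$

### 2.3 The constant $\kappa$

Let $\mathbb H=\{s:\operatorname{Re}s>0\}$. For a measure $\rho$ on $(0,\infty)$ and a superharmonic function $u\ge0$ on $\mathbb H$, put
$$
M(\rho)=\int x\,\rho(dx),\qquad V_\rho(s)=\int|1-e^{-sx}|^2\rho(dx),\qquad \|u\|=\sup_{\tau>0}\frac1\pi\int_{\mathbb R}u(\tau+\mathrm it)\,dt .
$$
Call $(u,\rho)$ *admissible* if $\|u\|$ and $M(\rho)$ are finite and $u+V_\rho\ge1$ on $\mathbb H$. Define $\kappa\geq0$ by
$$
\kappa^2=2\inf\{\|u\|\,M(\rho):\ (u,\rho)\text{ admissible}\}.\tag{3}
$$

**Proposition 1.** $1<\kappa\le\sqrt2$.

The proof is in Appendix B.1.

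## 3 Minimax estimation from sketched data

### 3.1 The resolution limit

**Theorem 2.** *Let $\psi\in\mathcal F$. If $J\to\infty$ and $n/(J\log J)\to\infty$, then*
$$
R_{n,J}(\psi)\longrightarrow R(\psi):=\sup_{\sigma>\kappa}\Big(1-\frac{\kappa^2}{\sigma^2}\Big)A_\sigma(\psi).\tag{4}
$$
*In particular, $\Psi(p)$ has a uniformly consistent estimator if and only if $\psi\in\mathcal B_\kappa$.*

*Moreover, there is a confidence interval for $\Psi(p)$ whose coverage tends to one uniformly in $p$, and whose half-length never exceeds $R(\psi)+o(1)$. Every interval with uniform coverage at least a constant $c_0>1/2$ has maximal half-length at least $R(\psi)-o(1)$.*

The proof is in Appendix B.5. The limit does not depend on $n$: once $n\gg J\log J$, further data do not improve the worst-case resolution.

Formula (4) has a simple reading. Symbols with probability of order $1/(JL)$ act as noise. A distribution that spends a share $\eta$ of its mass on them can hide all frequencies above $\sigma=\kappa/\sqrt\eta$, and no lower ones. This leaves the share $1-\eta=1-\kappa^2/\sigma^2$ for the symbols of probability $1/(JL^2)$, on which $\Psi$ depends.

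### 3.2 Coverage probabilities, distinct counts and unseen symbols

**Corollary 3.** *Let $J\to\infty$, $n/(J\log^2J)\to a\in(0,\infty)$ and $m/(J\log^2J)\to b\in(0,\infty)$, and fix $r\ge0$. The minimax expected absolute error for each target below converges to $R(\psi)>0$.*

| Target | $\psi(y)$ |
|---|---|
| $\mathfrak p_{r,n}$ and $(r+1)M_{r+1,n}/n$ | $(ay^2)^re^{-ay^2}/r!$ |
| $K_n/n$ | $(1-e^{-ay^2})/(ay^2)$ |
| $U_{n,m}/m$ | $e^{-ay^2}(1-e^{-by^2})/(by^2)$ |

*The last row also holds for $a=0$, provided $n/(J\log J)\to\infty$. For the missing mass, $R(\psi)\to1/2$ as $a\to\infty$, and $\log R(\psi)\sim-\kappa^2/(4a)$ as $a\to0$.*

The proof is in Appendix B.6. Letting first $n\to\infty$ and then $\varepsilon\to0$, the minimax error for the missing mass falls to $\varepsilon$ at width
$$
J\sim\frac4{\kappa^2}\,\frac{n\log(1/\varepsilon)}{\log^2n}.
$$

### 3.3 Distinct counts from narrow sketches

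When $J\log^2J=o(n)$, the relevant question is within what factor $K_n$ can be recovered. We say that $\hat K$ is within a factor $\Gamma$ of $K_n$ if $1/\Gamma\le\hat K/K_n\le\Gamma$. In the next result the data are arbitrary, and only $h$ is random.

**Theorem 4.** *Let $J\to\infty$ and $n/(J\log^2J)\to\infty$, fix $\varepsilon\in(0,1)$, and put*
$$
\Gamma_{n,J}=\frac{2\sqrt n}{\kappa\sqrt J\,\log J}.
$$
*Some estimator is within a factor $(1+\varepsilon)\Gamma_{n,J}$ of $K_n$ with probability tending to one, uniformly over all data sets of size $n$. For every estimator there is a data set on which it is within a factor $(1-\varepsilon)\Gamma_{n,J}$ with probability at most $1/2+o(1)$.*

The proof is in Appendix B.7. The width may grow arbitrarily slowly. For comparison, linear counting combined with the bound $K_n\le n$ gives a factor of order $\sqrt{n/(J\log J)}$.

### 3.4 Optimal estimators and least favourable priors

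For a distribution $q$, define $x_i$ and $y_i$ as in (1), and put
$$
F_q(s)=\sum_i(1-e^{-sx_i}),\qquad S_q=\sum_i(1\wedge y_i^2)\le JL^2,
$$
$$
V_q(s)=\frac1{JL}\sum_i|1-e^{-sx_i}|^2=\frac{2\operatorname{Re}F_q(s)-F_q(2\operatorname{Re}s)}{JL}.\tag{5}
$$
On $\mathbb H$, the function $F_q/(JL)$ is 1-Lipschitz and $V_q$ is 4-Lipschitz. Let
$$
\delta=\frac{JL}{n},\qquad \hat G(s)=\frac1J\sum_{j=1}^Je^{-\delta sC_{j,n}},\qquad \mathcal K=\{\operatorname{Re}s\ge2/L,\ |s|\le L\}.
$$
Let $\mathcal C$ be the set of distributions $q$, with all masses multiples of $1/n$, such that
$$
\big|\hat G(s)e^{F_q(s)/J}-1\big|\le L^3\,\frac{S_q}{J}\,J^{(V_q(s)-1)/2}\qquad(s\in\mathcal K).\tag{6}
$$
Let $\mathcal C'$ be the set of all distributions $p$ such that, for some $q\in\mathcal C$,
$$
\big|F_q(s)-F_p\big((1-e^{-\delta s})/\delta\big)\big|\le L^4\sqrt J\qquad(s\in\mathcal K).\tag{7}
$$
The interval in Theorem 2 is the closed convex hull of $\Psi(\mathcal C')$, and the estimator is its midpoint. The estimator in Theorem 4 is the geometric mean of the smallest and largest support sizes in $\mathcal C$. If the relevant set is empty, we report $0$ and $1$, respectively.

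**Proposition 5.** *For every data set, the empirical distribution belongs to $\mathcal C$ with probability at least $1-C/L^2$. If $n\ge JL$ and the data are sampled from $p$, then $p\in\mathcal C'$ with probability at least $1-C/L$.*

The next result says that the members of these sets agree below the band limit.

**Proposition 6.** *Let $J\to\infty$, and let $q,q'$ depend on $J$. Assume one of the following.*

- *Both belong to $\mathcal C$ for the same sketch, and $S=\max(S_q,S_{q'})$.*
- *Both belong to $\mathcal C'$ for the same sketch, $\delta\to0$, and $S=JL^2$.*

*Pass to a subsequence along which $S^{-1}\sum_i(1\wedge y_i^2)\delta_{y_i}$ and its analogue for $q'$ converge weakly on $[0,\infty]$, to $\mu$ and $\mu'$. Suppose also that $\sum_iq_i\delta_{x_i}$ converges weakly on $[0,\infty]$, and let $\eta$ be the mass of the limit on $(0,\infty)$. Then $\mu\{\infty\}=\mu'\{\infty\}$, and*
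$$
W(\omega):=\int_{[0,\infty)}\frac{1-\cos\omega y}{1\wedge y^2}\,(\mu-\mu')(dy)=0\qquad\text{whenever }\eta\omega^2\le\kappa^2.\tag{8}
$$

Here and below, integrands are extended to $y=0$ by continuity. Conversely, any perturbation above the band limit can be hidden.

**Proposition 7.** *Let $0<\eta<1$ and $\sigma>\kappa/\sqrt\eta$. Let $w$ be an even signed measure on $\mathbb R$, with all absolute moments finite and $\hat w=0$ on $[-\sigma,\sigma]$. Suppose that its positive and negative parts $w^\pm$ have mass $1-\eta$. As $J\to\infty$, for any $n=n(J)\to\infty$, there are priors $\Pi^\pm$ on $p$ with the following properties.*

1. *The total variation distance between the two laws of $(\mathbf C_n,h)$ tends to zero.*
2. *For each $\psi\in\mathcal F$, $\Psi(p)\to\int\psi\,dw^\pm$ in probability under $\Pi^\pm$.*
3. *If $w\{0\}>0$, then $K_n\ge(w\{0\}-o_P(1))n$ under $\Pi^+$, and $K_n\le(\int y^{-2}dw^-+o_P(1))JL^2$ under $\Pi^-$.*

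Propositions 5–7 are proved in Appendices B.2–B.4. The weights of the priors $\Pi^\pm$ are the normalized points of a Poisson process, as they are for the Dirichlet process.

## 4 Discussion

The lower bounds apply in particular to Bayesian estimators. Whatever a posterior distribution asserts beyond the band limit, it cannot be accurate uniformly in $p$.

Several questions remain. We do not have a closed form for $\kappa$. Our estimators are defined by optimization over a confidence set, and we have not studied their computation or their accuracy at moderate $J$. The upper bounds use fully random hashing. Finally, the exact resolution of a sketch with several rows is open.

## Appendix A: Facts from potential theory

We use the following standard results. See Armitage and Gardiner (2001) for (F1) and (F2), and Hörmander (1983, Theorem 4.1.9) for (F3).

**(F1) Riesz-Herglotz representation.** A superharmonic $u\ge0$ on $\mathbb H$ has the form $c\operatorname{Re}s+\int k(s,\zeta)\,\mathsf m(d\zeta)$, where $c\geq0$, $\mathsf m$ is a measure on $\overline{\mathbb H}$, and
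$$
k(s,\zeta)=\frac1{2\operatorname{Re}\zeta}\log\Big|\frac{s+\bar\zeta}{s-\zeta}\Big|\quad(\operatorname{Re}\zeta>0),\qquad k(s,\zeta)=\operatorname{Re}\frac1{s-\zeta}\quad(\operatorname{Re}\zeta=0).
$$
The kernel is continuous from $\mathbb H\times\overline{\mathbb H}$ to $(0,\infty]$, and $\pi^{-1}\int k(\tau+\mathrm it,\zeta)\,dt=1\wedge(\tau/\operatorname{Re}\zeta)$. So if $\|u\|<\infty$, then $c=0$ and $\mathsf m$ has mass $\|u\|$.

**(F2) Minimum principle.** In a subdomain of $\mathbb H$, a superharmonic $u\ge0$ dominates its integral against harmonic measure on the part of the boundary inside $\mathbb H$. This includes the two-constants theorem: if an analytic $f$ satisfies $|f|\le1$ on $\mathbb H$ and $|f|\le\varepsilon<1$ on a fixed segment, then on each compact set $|f|\le\varepsilon^c$, with $c>0$ independent of $f$ and $\varepsilon$.

**(F3) Compactness.** A sequence of superharmonic functions with values in $[0,1]$ has a subsequence converging almost everywhere to a superharmonic function.

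## Appendix B: Proofs

### B.1 Proof of Proposition 1

*Lower bound.* The map $s\mapsto s-R^2/s$ sends $\mathbb H\setminus\{|s|\le R\}$ onto $\mathbb H$, and sends $Re^{\mathrm i\phi}$ to $2\mathrm iR\sin\phi$. Apply (F2) to $k(\cdot,\zeta)$ at a real point $v\to\infty$, where $vk(v,\zeta)\to1$. Integrating in $\zeta$ by (F1) gives
$$
\|u\|\ge\frac{2R}\pi\int_{-\pi/2}^{\pi/2}u(Re^{\mathrm i\phi})\cos\phi\,d\phi .
$$
For $z\in\mathbb H$ with argument $\phi$, we have $|1-e^{-z}|\le|z|(1-e^{-\operatorname{Re}z})/\operatorname{Re}z$. Since $\sup_{v>0}(1-e^{-v})^2/v=0.407\ldots$, it follows that
$$
|1-e^{-z}|^2\le|z|\min(2,\,0.41/\cos\phi).
$$
Also $\int_0^{\pi/2}\min(2\cos\phi,0.41)\,d\phi\le0.41\pi/2-0.41^2/4<0.61$. Every admissible pair therefore satisfies $\|u\|\ge(4R/\pi)(1-0.61RM(\rho))$. Optimizing in $R$ gives $\kappa^2\ge2/(0.61\pi)>1$.

*Upper bound.* Take $\rho(dx)=2e^{-x}dx$ and $u(s)=\frac12\operatorname{Re}(s+\frac15)^{-1}$, so that $\|u\|M(\rho)=1$. With $\tau=\operatorname{Re}s$ and $P=|s|^2\ge\tau^2$,
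$$
V_\rho(s)=\frac{4(1+\tau)P}{(1+2\tau)(1+2\tau+P)}\ge\frac{4\tau^2}{(1+2\tau)(1+\tau)}.
$$
This is at least one for $\tau\ge1.8$. In general, $u+V_\rho\ge1$ is equivalent to
$$
(3+2\tau)P^2-(0.78+2.02\tau+2.2\tau^2)P+(1+2\tau)^2(0.06+0.1\tau)\ge0 .
$$
The discriminant in $P$ is $1.64\tau^4-1.032\tau^3-2.8876\tau^2-1.4088\tau-0.1116$. It has exactly one positive root by Descartes' rule, and it is negative at $1.8$. So it is negative on $[0,1.8]$, and the pair is admissible. ∎

### B.2 Proof of Proposition 5

We may assume that $J$ is large. Let $q$ be the empirical distribution, let $s\in\mathbb H$ with $|s|\le2L$, and put $g_i=1-e^{-sx_i}$. Then $\sum_i|g_i|^2\le4S_q$, and
$$
G:=\mathbb E\hat G(s)=\prod_i(1-g_i/J)=e^{-F_q(s)/J}\big(1+O(S_q/J^2)\big).
$$
Put $b_i=|g_i|^2/|J-g_i|^2$ and $v=(J-1)\sum_ib_i$. Separating equal and unequal pairs of buckets gives
$$
\frac{\mathbb E|\hat G(s)|^2}{|G|^2}=\frac1J\prod_i\big(1+(J-1)b_i\big)+\Big(1-\frac1J\Big)\prod_i(1-b_i)
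\le\frac{e^v}J+\Big(1-\frac1J\Big)e^{-v/(J-1)}\le1+\frac{v^2e^v}J .
$$
Here $v=(1+O(1/J))LV_q(s)\le CS_q/J\le CL^2$, so $e^v\le CJ^{V_q(s)}$. Hence the analytic function $Z=\hat Ge^{F_q/J}-1$ satisfies
$$
\mathbb E|Z(s)|^2\le C(S_q/J)^2J^{V_q(s)-1}.
$$
For $s\in\mathcal K$, the value $|Z(s)|^2$ is at most its average over the disc of radius $1/L$ about $s$. On this disc $J^{V_q}$ varies by a bounded factor. Integrating over a region of area $O(L^2)$, we get
$$
\mathbb E\sup_{\mathcal K}|Z|^2J^{1-V_q}\le CL^4(S_q/J)^2 .
$$
Markov's inequality proves the first claim.

For the second, put $z=e^{-\delta s}$, so that $F_q(s)=\sum_i(1-z^{N_{i,n}})$. Adding an observation changes this sum by at most $|1-z|\le\delta|s|$. For a Poisson$(n)$ sample size, its mean is $F_p((1-z)/\delta)$. The Efron-Stein inequality and a coupling of the two sample sizes give
$$
\mathbb E\big|F_q(s)-F_p((1-z)/\delta)\big|^2\le Cn\delta^2|s|^2\le CJL^3 .
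$$
The same disc argument bounds the expected squared supremum over $\mathcal K$ by $CJL^7$. Markov's inequality then gives (7). ∎

### B.3 Proof of Proposition 6

Note first that
$$
|F_q(s)|\le2|1+s/L|\,S_q\qquad(s\in\mathbb H).\tag{9}
$$

*Step 1: the two transforms are close.* We show that, for each $s\in\mathbb H$,
$$
|F_q(s)-F_{q'}(s)|\le S\,J^{(V_q(s)-1)/2+o(1)}.\tag{10}
$$
Suppose that $q,q'\in\mathcal C$, and put $\Delta=(F_q-F_{q'})/J$. On the segment $[1/8,1/4]$, the function $\Delta$ is real and $V_q,V_{q'}\le1/4$. So (6) gives $|\Delta|\le CL^5J^{-3/8}$ there. Since $|\Delta(s)/s|\le2L$ on $\mathbb H$, (F2) shows that $\Delta\to0$ locally uniformly. By (5), also $L(V_q-V_{q'})\to0$ locally uniformly.

Fix a compact subset of $\mathbb H$. Where $L^5J^{(V_q-1)/2}\le1/4$, the two instances of (6) give
$$
|e^\Delta-1|\le CL^3(S/J)J^{(V_q-1)/2}.
$$
The same bound holds for $|\Delta|$, because $\Delta\to0$. At the remaining points, (10) follows from (9). Thus (10) holds locally uniformly.

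Now suppose that $q,q'\in\mathcal C'$, with witnesses $\tilde q,\tilde q'\in\mathcal C$. Put $s_\delta=-\delta^{-1}\log(1-\delta s)$, which tends to $s$. By (7), $F_q(s)=F_{\tilde q}(s_\delta)+O(L^4\sqrt J)$, and likewise for $q'$. By (5) and the Lipschitz bounds, $V_q(s)-V_{\tilde q}(s_\delta)\to0$. So (10) follows from the case already treated.

*Step 2: an admissible pair.* Write the limit of $\sum_iq_i\delta_{x_i}$ on $(0,\infty)$ as $x\rho(dx)$, so that $M(\rho)=\eta$. The function $|1-e^{-sx}|^2/x$ is continuous on $[0,\infty]$ and vanishes at both ends. Hence $V_q\to V_\rho$ pointwise. Put
$$
f_J(s)=\frac{F_q(s)-F_{q'}(s)}{4S(1+s/L)},\qquad u_J=\min\Big(1,-\frac2L\log|f_J|\Big).
$$
By (9), $u_J$ is superharmonic with values in $[0,1]$. By (10), $\liminf u_J\ge1-V_\rho$. By (F3), we may assume that $u_J$ converges almost everywhere to a superharmonic $u$. Then $u+V_\rho\ge1$ almost everywhere, and hence everywhere by the super-mean-value inequality.

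Fix $\sigma>0$ with $\eta\sigma^2\le\kappa^2$. Definition (3) gives $\|u\|\ge\sigma^2/2$. This also holds if $\eta=0$, since then $u\equiv1$.

*Step 3: passage to the finer scale.* For $\lambda,\tau>0$ and large $J$, (F2) in the half-plane $\operatorname{Re}s>\tau$ gives
$$
Lu_J(L\lambda)\ge\frac1\pi\int u_J(\tau+\mathrm it)\,\frac{L(L\lambda-\tau)}{(L\lambda-\tau)^2+t^2}\,dt .
$$
By Fatou's lemma, the lower limit is at least $(\pi\lambda)^{-1}\int u(\tau+\mathrm it)\,dt$ for almost every $\tau$. This integral is lower semicontinuous in $\tau$, so $\liminf Lu_J(L\lambda)\ge\|u\|/\lambda$. Since $|f_J|\le e^{-Lu_J/2}$, we obtain
$$
\Big|\int_{[0,\infty]}\frac{1-e^{-\lambda y^2}}{1\wedge y^2}\,(\mu-\mu')(dy)\Big|\le4(1+\lambda)e^{-\sigma^2/(4\lambda)}.\tag{11}
$$
Letting $\lambda\to0$ gives $\mu\{\infty\}=\mu'\{\infty\}$.

*Step 4: the band limit.* For $\operatorname{Re}\lambda>0$,
$$
e^{-\lambda y^2}=(\pi\lambda)^{-1/2}\int_0^\infty e^{-\omega^2/(4\lambda)}\cos(\omega y)\,d\omega.\tag{12}
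$$
The function $W$ is even, continuous and $O(1+\omega^2)$. By (11) and (12), $\int_0^\infty e^{-t\omega^2}W(\omega)\,d\omega=O(e^{-t\sigma^2})$ as $t\to+\infty$. Therefore the entire function
$$
t\mapsto\int_0^\sigma e^{t(\sigma^2-\omega^2)}W(\omega)\,d\omega
$$
is bounded on the positive axis. It is also of exponential type and bounded on $\operatorname{Re}t\le0$. By the Phragmén-Lindelöf principle in the two remaining quadrants, it is bounded, and hence constant. It tends to zero as $t\to-\infty$, so it vanishes identically. Uniqueness of Laplace transforms gives $W=0$ on $[0,\sigma]$. ∎

### B.4 Proof of Proposition 7

Constants in this proof may depend on $\eta$, $\sigma$ and $w$.

*Step 1: replacing $u$ by a rational function.* We construct the following objects:

- a finite measure $\rho$ with bounded support and $M(\rho)=\eta$;
- a real rational function $B$, with $|B|\le1$ on $\overline{\mathbb H}$ and $B(s)=1-\beta/s+O(|s|^{-2})$ at infinity;
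- constants $c,\gamma>0$ such that
$$
c\beta=\sigma^2/2,\qquad V_\rho(s)-c\log|B(s)|\ge1+3\gamma\quad(s\in\overline{\mathbb H}).\tag{13}
$$

The dilation $u(s)\mapsto u(ts)$, $x\mapsto tx$ preserves admissibility and the product $\|u\|M(\rho)$. So there is an admissible pair $(u,\rho_0)$ with $M(\rho_0)<\eta$ and $\|u\|<\sigma^2/2$.

Fix a small $\varepsilon>0$, and let $\rho_1$ be three times the uniform law on $(0,\varepsilon)$. Then $V_{\rho_1}(s)\ge3-12/(\varepsilon|s|)\ge2$ outside the half-disc $\mathcal D=\overline{\mathbb H}\cap\{|s|\le12/\varepsilon\}$. Let $\rho_2$ be the restriction of $\rho_0$ to $[\varepsilon',1/\varepsilon']$. Since $|1-e^{-sx}|^2\le2|s|x$ and $V_{\rho_0}$ is Lipschitz, for small $\varepsilon'$ we have $V_{\rho_2}(s)\ge V_{\rho_0}(s+\varepsilon')-\varepsilon$ on $\mathcal D$.

Approximate the measure $\mathsf m$ of (F1) weakly by finite sums $\sum_j\mathsf m_j\delta_{\zeta_j}$, with $\zeta_j\in\mathbb H$ and $\mathsf m_j/(2\operatorname{Re}\zeta_j)$ rational. Their potentials $u_\nu$ satisfy $\liminf u_\nu(s_\nu)\ge u(s)$ whenever $s_\nu\to s\in\mathbb H$, because the kernel is nonnegative and continuous. Hence one of them satisfies $u_\nu+V_{\rho_0}\ge1-\varepsilon$ on the compact set $\mathcal D+\varepsilon'$, and has $\sum_j\mathsf m_j\le\|u\|+\varepsilon$.

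By rationality, $u_\nu=-c_1\log|B_1|$, where $B_1$ is a finite product of factors $(s-\zeta_j)/(s+\bar\zeta_j)$. Put
$$
B(s)=B_1(s+\varepsilon')\,\overline{B_1(\bar s+\varepsilon')},\qquad c=c_1/2,\qquad\rho=\rho_1+\rho_2 .
$$
Then $c\beta=\sum_j\mathsf m_j$. Since $V_\rho(\bar s)=V_\rho(s)$, we have $V_\rho-c\log|B|\ge1-2\varepsilon$ on $\overline{\mathbb H}$. Finally, multiply $\rho$ and $c$ by the constants that make $M(\rho)=\eta$ and $c\beta=\sigma^2/2$. Both multipliers exceed a fixed number larger than one when $\varepsilon$ is small. This gives (13). Letting $s\to+\infty$ in (13) shows that the mass $|\rho|$ is at least $1+3\gamma$.

*Step 2: inserting $B$ into the perturbation.* Put
$$
\Lambda(\lambda)=\int\frac{1-e^{-\lambda y^2}}{y^2}\,w(dy).
$$
On $\overline{\mathbb H}$ we have $|\Lambda|\le C|\lambda|$ and $|\Lambda'|,|\Lambda''|\le C$. We claim that
$$
|\Lambda|+|\Lambda'|+|\Lambda''|\le C|\lambda|^4\,|e^{-\sigma^2/(4\lambda)}|\qquad(\lambda\in\overline{\mathbb H},\ 0<|\lambda|\le1).\tag{14}
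$$
By (12), $\Lambda'(\lambda)=(\pi\lambda)^{-1/2}\int_\sigma^\infty e^{-\omega^2/(4\lambda)}\hat w(\omega)\,d\omega$. All derivatives of $\hat w$ are bounded and vanish at $\sigma$. Integrate by parts five times, using $e^{-\omega^2/(4\lambda)}=-(2\lambda/\omega)\partial_\omega e^{-\omega^2/(4\lambda)}$. This produces the factor $(2\lambda)^5$ and replaces $\hat w$ by a function that is $O(\omega^{-5})$, which proves the bound for $\Lambda'$. The same argument for $y^2w(dy)$ bounds $\Lambda''$. Integrating $\Lambda'$ along the ray from $0$, on which $|e^{-\sigma^2/(4\lambda)}|$ is nondecreasing, bounds $\Lambda$. The bounds extend to the imaginary axis by continuity.

Let $N=\lceil cL/2\rceil$ and $\ell=2N/c=L+O(1)$, so that $N\beta/\ell=\sigma^2/4$. Define
$$
E_N(\lambda)=e^{\sigma^2/(4\lambda)}B(\ell\lambda)^N-1,\qquad\Lambda_N=\Lambda\,(1+E_N).
$$
Outside any fixed disc about $0$, the expansion of $B$ and Cauchy's estimates show that $E_N$ and its first two derivatives are $O(N^{-1}|\lambda|^{-2})$. On the imaginary axis, $|B|\le1$, $|B'(s)|\le C|s|^{-2}$ and $|B''(s)|\le C|s|^{-3}$. So for imaginary $\lambda$ with $|\lambda|\le1$, we have $|E_N^{(j)}(\lambda)|\le C|\lambda|^{-2j}$ for $j\le2$.

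Together with (14), this has three consequences.

- $\Lambda E_N=O((1+|\lambda|)^{-1})$ on $\mathbb H$, so it belongs to the Hardy space $H^2$.
- On the imaginary axis, $\Lambda E_N$ and its first derivative vanish at $0$.
- On that axis, $\Lambda E_N$ and its first two derivatives are bounded by $C/(1+|\lambda|)$, and they tend to zero at every $\lambda\ne0$.

By the Paley-Wiener theorem, $\Lambda E_N=-\int_0^\infty e^{-\lambda\xi}e_N(\xi)\,d\xi$ for a real function $e_N$. Plancherel's identity and dominated convergence give $\int(1+\xi)^4e_N^2\to0$. Use the Cauchy-Schwarz inequality, and note that $\int e_N=0$. We conclude that
$$
\Lambda_N(\lambda)=\Lambda(\lambda)+\int_0^\infty(1-e^{-\lambda\xi})e_N(\xi)\,d\xi,\qquad\int_0^\infty(1+\xi)|e_N|\,d\xi\to0.\tag{15}
$$
Moreover, $|\Lambda(\lambda)e^{\sigma^2/(4\lambda)}|\le C|\lambda|$ on $\mathbb H$. By (13), the function $\Delta(s)=\ell^2\Lambda_N(s/\ell)$ therefore satisfies
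$$
|\Delta(s)|^2\le C\ell^2|s|^2e^{\ell(V_\rho(s)-1-3\gamma)}\qquad(s\in\mathbb H).\tag{16}
$$

*Step 3: the priors.* Define $\Lambda_N^\pm$ by (15), with $w^\pm$ and $e_N^\pm$ in place of $w$ and $e_N$. Put $\Phi_\rho(s)=\int(1-e^{-sx})\rho(dx)$, and
$$
\Phi^\pm(s)=\ell^2\Big[\Lambda_N^\pm\Big(\frac{s+1/\ell}\ell\Big)-\Lambda_N^\pm\Big(\frac1{\ell^2}\Big)\Big],\qquad
\Phi_0(s)=\ell\Phi_\rho(s)+\frac s{1+\ell s}+2\log\frac{1+s}{1+s/J^2}.
$$
These are Laplace exponents of nonnegative infinitely divisible laws. The jumps of $\Phi^\pm$ have sizes $x=y^2/\ell$ or $x=\xi/\ell$, and their intensity is damped by $e^{-x/\ell}$. The drift is $\ell w^\pm\{0\}$. The second term of $\Phi_0$ describes exponential jumps of mean $\ell$ at rate $1/\ell$. The third has Lévy density $2(e^{-x}-e^{-J^2x})/x$, of total mass $4L$.

Under $\Pi^\pm$, draw weights from a Poisson process whose intensity is $J$ times the Lévy measure of $\Phi_0+\Phi^\pm$. Represent $J$ times the drift by diffuse mass, spread evenly over the buckets, and normalize by the total weight. (The total weight is zero with vanishing probability, and then any $p$ will do.) If atoms fall into independent uniform buckets, the $J$ bucket totals are independent, with Laplace exponent $\Phi_0+\Phi^\pm$. Given these totals, the sketch is multinomial.

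Two adjustments fit this construction to the model of Section 2.1. First, replace the diffuse mass by a Poisson number of equal tiny weights with the same expected total. For fixed $n$ and $J$, sufficiently small weights change the law of $(\mathbf C_n,K_n)$ by at most $1/J$ in total variation.

Second, draw the label of the $i$-th atom uniformly from a finite set $\mathcal A_i$, where these sets are disjoint and $\sum_i\sqrt{J/|\mathcal A_i|}\le1/J$. By pairwise independence, the empirical law of $h$ on $\mathcal A_i$ is within expected total variation $\sqrt{J/|\mathcal A_i|}$ of uniform. So, up to an error $1/J$, the buckets of the atoms are independent, uniform and independent of $h$.

*Step 4: properties 2 and 3.* By (15), the weights arising from $e_N^\pm$ and from the last two terms of $\Phi_0$ have expected total $o(J\ell)$. By Chebyshev's inequality, those arising from $\rho$ and $w^\pm$ total $(\eta+o_P(1))J\ell$ and $(1-\eta+o_P(1))J\ell$, respectively. So a symbol of weight $x$ has $y=(1+o_P(1))\sqrt{\ell x}$ in (1), with the same factor for all symbols.

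The contribution of $\rho$ to $\Psi(p)$ tends to zero, because $\psi$ vanishes at infinity. The contribution of $w^\pm$ tends to $\int\psi\,dw^\pm$, again by Chebyshev's inequality. This proves property 2.

Suppose that $w\{0\}>0$. Under $\Pi^+$, the diffuse mass tends to $w\{0\}$, and each draw from it is a new symbol. Under $\Pi^-$ there is no drift. The number of symbols is then Poisson, with mean at most $J\ell^2(\int y^{-2}dw^-+o(1))+O(J\ell)$. This proves property 3.

*Step 5: an information bound.* The third term of $\Phi_0$ corresponds to the Laplace transform $(J^{-2}+(1-J^{-2})/(1+s))^2$. Replacing this law by Gamma$(2,1)$ costs at most $2/J^2$ in total variation per bucket. Let $f$ be the resulting noise density. Its Laplace transform is
$$
\tilde f(s)=e^{-\ell\Phi_\rho(s)}\,e^{-s/(1+\ell s)}\,(1+s)^{-2}.
$$
Let $Y$ have Laplace exponent $\ell\Phi_\rho$, and put $g=e^{-\ell|\rho|}I_{[0,1]}$, so that $\int g=o(1/J)$. Consider the event that there is exactly one exponential jump and the Gamma variable is at most one. It gives
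$$
f(z)+g(z)\ge C^{-1}\ell^{-2}e^{-z/\ell}\Pr[Y\le(z-1)_+]\qquad(z\ge0).
$$

The function $\mathcal I(t)=\sup_{\theta\ge0}(\Phi_\rho(\theta)-\theta t)$ is continuous and nonincreasing on $[0,\infty)$. It equals $|\rho|$ at $0$ and vanishes for $t\ge\eta$. The variable $Y$ is a sum of $N$ independent copies of a fixed variable. So Cramér's theorem gives $\ell^{-1}\log\Pr[Y\le\ell t]\to-\mathcal I(t)$ for $t>0$, and the case $t=0$ is immediate. By monotonicity, the convergence is uniform in $t$. Also, some finite set $\Theta\subset[0,\infty)$ containing $0$ attains the supremum defining $\mathcal I$ to within $\gamma$, for all $t$. Hence, for large $J$,
$$
\frac1{f(z)+g(z)}\le C\ell^2e^{2\gamma\ell}\sum_{\theta\in\Theta}e^{\ell\Phi_\rho(\theta)}e^{-(\theta-1/\ell)z}\qquad(z\geq0).\tag{17}
$$

We have $\Phi^+(s)-\Phi^-(s)=\Delta(s+1/\ell)-\Delta(1/\ell)$. The function $(\Phi^+-\Phi^-)\tilde f$ is analytic on $\operatorname{Re}s\ge-1/(2\ell)$, and for fixed $\ell$ it is $O(1/|s|)$ there. It is therefore the Laplace transform of a real function $d$ on $[0,\infty)$, with $e^{z/(2\ell)}d(z)\in L^2$.

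Since $\rho$ has bounded support, $\Phi_\rho$ is Lipschitz on $\operatorname{Re}s\ge-1$. Also $V_\rho(s)=2\operatorname{Re}\Phi_\rho(s)-\Phi_\rho(2\operatorname{Re}s)$. So on the line $\operatorname{Re}s=(\theta-1/\ell)/2$,
$$
e^{\ell\Phi_\rho(\theta)}|\tilde f(s)|^2\le C|1+s|^{-4}e^{-\ell V_\rho(s+1/\ell)}.
$$
On the same line, (16) and $V_\rho(1/\ell)\le1/\ell$ give
$$
|\Phi^+(s)-\Phi^-(s)|^2\le C\ell^2(1+|s|^2)\,e^{\ell(V_\rho(s+1/\ell)-1-3\gamma)}.
$$
Apply Plancherel's identity to each term of (17). The result is
$$
\chi^2:=\int_0^\infty\frac{d(z)^2}{f(z)+g(z)}\,dz\le C\ell^4e^{-(1+\gamma)\ell}=o(1/J).\tag{18}
$$

*Step 6: property 1.* Let $Q_t$ be the law with Laplace exponent $(1-t)\Phi^++t\Phi^-$, and let $\bar Q=\int_0^1Q_t\,dt$. The two laws of a bucket total are $f*Q_0$ and $f*Q_1$. Taking Laplace transforms and integrating by parts in $t$ gives
$$
f*Q_1-f*\bar Q=d*\int_0^1tQ_t\,dt,\qquad f*Q_0-f*\bar Q=-d*\int_0^1(1-t)Q_t\,dt .
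$$
By the Cauchy-Schwarz inequality, the square of either right side is at most
$$
\Big[\frac{d^2}{f+g}*\bar Q\Big]\cdot\big[(f+g)*\bar Q\big].
$$
Write $H(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|_2$. For $j=0,1$, it follows that
$$
H^2\big(f*Q_j+g*\bar Q,\ (f+g)*\bar Q\big)\le\chi^2,\qquad H^2\big(f*Q_j+g*\bar Q,\ f*Q_j\big)\le\int g .
$$
By (18) and the triangle inequality, $H^2(f*Q_0,f*Q_1)=o(1/J)$. The $J$-fold products are therefore $o(1)$ apart in total variation. Step 3 transfers this to the laws of $(\mathbf C_n,h)$. ∎

### B.5 Proof of Theorem 2

*Upper bound.* Take any sequence of pairs $p,p'$ that belong to $\mathcal C'$ for a common sketch. Apply Proposition 6 with $S=JL^2$. The measure $v=(1\vee y^2)\mu$ on $[0,\infty)$ is the vague limit of $\sum_ip_i\delta_{y_i}$, and similarly for $v'$. Hence $\Psi(p)-\Psi(p')\to\int\psi\,d(v-v')$ along the subsequence.

Symbols with bounded $y_i$ have $x_i\to0$, so $v$ has mass at most $1-\eta$. Differentiating (8) twice shows that $v$ and $v'$ have the same cosine transform on $[-\sigma,\sigma]$, where $\sigma=\kappa/\sqrt\eta$. In particular their masses agree, and $v=v'$ if $\eta\in\{0,1\}$.

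For $0<\eta<1$, the symmetrization of $v-v'$ annihilates $g(t\,\cdot)$ for every $g\in\mathcal B_\sigma$ and $0<t<1$. By dominated convergence it annihilates $g$. Thus
$$
\Big|\int\psi\,d(v-v')\Big|\le2(1-\eta)A_\sigma(\psi)\le2R(\psi).
$$
Every subsequence has such a further subsequence. So the diameter of $\Psi(\mathcal C')$ is at most $2R(\psi)+o(1)$, uniformly over sketches. Proposition 5 and the boundedness of $\psi$ give the claims for the interval and its midpoint.

*Lower bound.* Fix $\sigma>\kappa$, $\eta\in(\kappa^2/\sigma^2,1)$, and a function $v$ as in (2). Since $\int v=0$, the measure $w=2(1-\eta)v(y)\,dy$ satisfies the assumptions of Proposition 7. The two priors are asymptotically indistinguishable, and under them $\Psi(p)$ concentrates at two points whose distance is $2(1-\eta)|\int\psi v|$.

The risk of any estimator, averaged over the two priors, is therefore at least $(1-\eta)|\int\psi v|-o(1)$. Likewise, an interval with coverage $c_0$ comes within $o(1)$ of both points with probability at least $2c_0-1-o(1)$. Take suprema over $v$, $\eta$ and $\sigma$.

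Finally, $\mathcal B_\sigma$ is closed under uniform limits. So $R(\psi)=0$ exactly when $\psi\in\bigcap_{\sigma>\kappa}\mathcal B_\sigma=\mathcal B_\kappa$. ∎

### B.6 Proof of Corollary 3

Adding one observation changes $K_n/n$ and $M_{r,n}/n$ by at most $1/n$. As in Appendix B.2, they are within $O(n^{-1/2})$ in $L^1$ of their means under Poisson sampling. The same argument applies to $U_{n,m}=K_{n+m}-K_n$. In $\mathfrak p_{r,n}$, the symbols with $p_i>n^{-3/4}$ contribute $o(1)$ in expectation under both sampling schemes. The remaining sum changes by at most $n^{-3/4}$ per observation, so its error is $O(n^{-1/4})$.

Since $np_i=(n/(JL^2))y_i^2$, each Poisson mean has the form $\sum_ip_i\psi_J(y_i)$, where $\psi_J$ converges uniformly to the tabulated $\psi$. Theorem 2 applies. None of these functions is of exponential type, so $R(\psi)>0$.

Now let $\psi(y)=e^{-ay^2}$. Truncating (12) at $\sigma$ gives $A_\sigma(\psi)\le e^{-\sigma^2/(4a)}$. Conversely, use in (2) a fixed $v$ whose transform is nonnegative and supported in $\sigma<|\omega|<\sigma+\varepsilon$. This gives $A_\sigma(\psi)\ge c_va^{-1/2}e^{-(\sigma+\varepsilon)^2/(4a)}$ with $c_v>0$. The asymptotics as $a\to0$ follow.

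The constant function $1/2$ shows that $A_\sigma(\psi)\le1/2$. Bernstein's inequality $\|g'\|_\infty\le\sigma\|g\|_\infty$ shows that $A_\sigma(\psi)\to1/2$ as $a\to\infty$, for each $\sigma$. Hence $R(\psi)\to1/2$. ∎

### B.7 Proof of Theorem 4

Put $D=n/(JL^2)\to\infty$, so that $\Gamma_{n,J}^2=4D/\kappa^2$.

*Upper bound.* Let $q,q'\in\mathcal C$ have support sizes $K,K'$. By Proposition 5, it suffices to show that $\limsup K/(DK')\le4/\kappa^2$ for every sequence of such pairs. Pass to a subsequence as in Proposition 6.

Every atom of $q$ has $y_i^2\ge1/D$. So the function $1/(D(1\wedge y^2))$ is at most one on these atoms, and it tends to zero uniformly away from $y=0$. Therefore
$$
\limsup\frac K{DS}\le\mu\{0\},\qquad\liminf\frac{K'}S\ge T:=\int_{[0,\infty]}\frac{\mu'(dy)}{1\wedge y^2},
$$
where the second bound holds by lower semicontinuity.

We have $T>0$. Otherwise $\mu'=0$, and Proposition 6 would force $\mu=0$, whereas one of the two measures has mass one. If $T=\infty$, the ratio tends to zero. If $T<\infty$, apply (8) at $\omega=\kappa$ and use $0\le1-\cos\le2$. This gives $\kappa^2\mu\{0\}/2\le2T$, as required.

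*Lower bound.* Fix $\sigma'>\sigma>\kappa$. Choose an even Schwartz function $\varphi$, with $0\le\varphi\le\varphi(0)=1$ and $\hat\varphi$ supported in $|\omega|<\sigma'-\sigma$. Put
$$
w=t\sum_{k\in\mathbb Z}(-1)^k\varphi(\pi k/\sigma')\,\delta_{\pi k/\sigma'} .
$$
By Poisson summation, $\hat w$ is supported within distance less than $\sigma'-\sigma$ of the odd multiples of $\sigma'$. So it vanishes on $[-\sigma,\sigma]$, and $w^+$ and $w^-$ have the same mass. For small $t>0$, this mass is $1-\eta$ with $\eta>\kappa^2/\sigma^2$. Moreover,
$$
w\{0\}=t,\qquad\int y^{-2}dw^-\le\frac{t\sigma'^2}{\pi^2}\sum_{k\in\mathbb Z,\ k\text{ odd}}\frac1{k^2}=\frac{t\sigma'^2}4 .
$$
By Proposition 7, the values of $K_n$ under the two priors are separated by a factor at least $(4/\sigma'^2-o(1))D$, with probability tending to one. For $\sigma'$ close to $\kappa$, this exceeds $(1-\varepsilon)^2\Gamma_{n,J}^2$. An estimate within a factor $(1-\varepsilon)\Gamma_{n,J}$ of $K_n$ would then identify the prior. By property 1, its success probability averaged over the two priors is at most $1/2+o(1)$. The data are independent of $h$, so the same bound holds for some fixed data set. ∎
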